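# Limits of Precomputation for the Singular Woodbury Log-Determinant with a Generic Design and Application to Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of evaluating $\log\det A+\log\det(X^\top A^{-1}X)$ in exact real arithmetic, where the input $A$ is an arbitrary $n\times n$ positive-definite matrix and the $n\times p$ design $X$ is fixed and preprocessed at no charge. Let $n-p=n^{\kappa+o(1)}$, and let $\omega(\kappa)$ be the exponent of multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix. For almost every $X$, if the preprocessing stores $n^{2+o(1)}$ numbers, the optimal exponent is exactly $\omega(\kappa)$. The compression formula of Ameli and Shadden attains it. With unlimited storage, the exponent is still at least $2+\frac23(\omega(\kappa)-2)$, so nearly quadratic time is possible if and only if $\omega(\kappa)=2$. The same bounds hold for the restricted likelihood of Gaussian process regression and for its Bott–Duffin precision matrix.

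## 1 Introduction

The singular Woodbury matrix and its pseudo-determinant describe a Gaussian model whose linear mean has been integrated out. Let $A$ be an $n\times n$ symmetric positive-definite (SPD) matrix, and let $X$ be an $n\times p$ matrix of full column rank. The two quantities are

$$
M=A^{-1}-A^{-1}X(X^\top A^{-1}X)^{-1}X^\top A^{-1},\qquad
\operatorname{logdet}(A,X)=\log\det A+\log\det(X^\top A^{-1}X). \tag{1}
$$

Put $k=n-p$, and let the columns of the $n\times k$ matrix $Z$ be a basis of $\operatorname{im}(X)^\perp$. Then

$$
M=Z(Z^\top AZ)^{-1}Z^\top,\qquad
\operatorname{logdet}(A,X)=\log\det(Z^\top AZ)+\log\frac{\det(X^\top X)}{\det(Z^\top Z)}. \tag{2}
$$

These relations underlie restricted maximum likelihood (Patterson and Thompson, 1971; Harville, 1974). Ameli and Shadden (2022) extended them to classes of singular matrices and compared three algorithms for the log-determinant, called LD1, LD2 and LD3. The third uses (2). They observed that it gains considerably when $p/n$ is large and $Z$ is computed in advance, since $X$ stays fixed while a Gaussian process is trained. We ask how much more could be gained by computing other functions of $X$ in advance.

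Two classical methods give lower bounds for this problem. Baur and Strassen (1983) showed that determinants are as hard as square matrix products. Here this gives $k^{\omega-o(1)}$ operations, where $\omega$ is the square exponent. The parameter-counting method for free preprocessing, developed by Motzkin, Belaga and Winograd (see Bürgisser et al., 1997, Chapter 5), cannot give more than order $n^2$, because $X$ has fewer than $n^2$ entries. The best earlier exponent that we know of is therefore $\max\{2,\kappa\omega\}$ for $k=n^{\kappa+o(1)}$. Since $\omega\le 9/4$ (OpenAI, 2026), this is only the size of the input whenever $\kappa\le 8/9$.

The expensive step in (2) is the map $A\mapsto Z^\top AZ$, whose matrix is a Kronecker square. Alman (2021) obtained circuits for Kronecker products from matrix multiplication algorithms, whereas we need a converse. Brand et al. (2026) studied the four-linear form $\operatorname{tr}(H^\top UBV^\top)$ that describes such maps. It becomes a matrix product when $B=I$. That substitution proves nothing in our setting, because $U$ and $V$ belong to the design and the preprocessing can store $UV^\top$.

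We overcome this by showing that a limited store cannot supply the products for many matrices $B$ at once. In exact real arithmetic, for almost every $X$ and for unstructured inputs $A$, we prove the following.

- With $n^{2+\sigma+o(1)}$ stored numbers, the time exponent is at least $\max\{\omega(\kappa-\sigma),\ \omega(\kappa)-\sigma/2\}$. In particular, LD3 with fast matrix products has the optimal exponent among algorithms with nearly quadratic storage.
- With unlimited storage, at most one third of the excess $\omega(\kappa)-2$ can be removed. Hence no preprocessing enlarges the range of $\kappa$ in which nearly quadratic time is possible.
- Both statements also hold for the restricted likelihood and for the matrix $M$.

Section 2 fixes the model of computation, and Section 3 states the lower bounds. Section 4 applies them to Gaussian process regression. Section 5 compares them with known algorithms and gives examples outside their hypotheses. Section 6 states what remains open. The proofs for Section 3 are in Appendix A.

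## 2 Preliminaries

Matrices are real, $1\le p<n$, and $\langle H,K\rangle=\operatorname{tr}(H^\top K)$. We write $P$ for the orthogonal projector onto $\operatorname{im}(X)^\perp$. For $y\in\mathbb R^n$, define

$$
f_{X,y}(A)=\operatorname{logdet}(A,X)+y^\top My. \tag{3}
$$

The log-determinant is the case $y=0$.

Fix a countable set $\Omega$ of operations. Each operation is a constant or a real-analytic function on an open subset of $\mathbb R$ or $\mathbb R^2$. We assume that $\Omega$ contains the rational constants, the four arithmetic operations, and the square root and logarithm on $(0,\infty)$.

**Definition 2.1.** An *algorithm* consists of a stored vector $c\in\mathbb R^S$ and a finite tree. Each internal node either applies an operation of $\Omega$ or branches on a sign. Its arguments are entries of $A$, entries of $c$, or results of earlier operations. Each leaf returns the result of an operation on its path. The *storage* is $S$, and the *time* $T$ is the depth of the tree. The algorithm *evaluates* $f_{X,y}$ if it returns $f_{X,y}(A)$ on a set of SPD matrices of positive Lebesgue measure.

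Both the tree and the stored vector may depend on $X$ and $y$ in any way. The lower bounds need only this weak notion of correctness. The algorithms that give our upper bounds are correct for every SPD input.

We now recall the facts about tensors that we use; see Bürgisser et al. (1997, Chapters 14–15). A tensor is a trilinear form. Its rank is the least number of products of three linear forms that sum to it. We write $t\le t'$, and call $t$ a restriction of $t'$, if $t$ arises from $t'$ by a linear substitution in each of the three arguments. The direct sum is $t\oplus t'$, and $r\odot t$ is the direct sum of $r$ copies. The matrix multiplication tensor is

$$
\langle a,b,c\rangle:\quad (U,V,H)\mapsto\langle H,UV^\top\rangle,
$$

where $U$ is $a\times b$, $V$ is $c\times b$, and $H$ is $a\times c$.

Let $\omega(r,s,t)$ be the exponent of multiplying an $n^r\times n^s$ matrix by an $n^s\times n^t$ matrix. It is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. Put $\omega(t)=\omega(1,t,1)$ for $t\ge0$, $\omega(t)=2$ for $t<0$, and $\omega=\omega(1)$. For $t\geq 0$ we have $2\le\omega(t)\le2+t$.

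A *spectral point* is a nonnegative function $\phi$ on complex tensors that is additive under direct sums, multiplicative under tensor products, monotone under restriction, and equal to $1$ on $\langle1,1,1\rangle$. It never exceeds the rank. By Strassen (1988), see also Li (2026), each spectral point satisfies

$$
\phi(\langle a,b,c\rangle)=a^{\theta_1}b^{\theta_2}c^{\theta_3}
$$

for some $\theta\in[0,1]^3$. The set $\Theta$ of these triples is compact and invariant under permutations, and

$$
\omega(r,s,t)=\max_{\theta\in\Theta}\,(r\theta_1+s\theta_2+t\theta_3). \tag{4}
$$

In particular, $\omega(t)$ is convex and nondecreasing. The *dual exponent* $\alpha$ is the largest $t$ with $\omega(t)=2$. Uznański (2026) proved that

$$
\omega(t)\le 2+\frac{(t-\frac12)^2}{t}\quad\text{for } t\ge\tfrac12,
\qquad
\omega(r,s,t)=r+s\quad\text{for } 0\le t\le\frac{rs}{r+s}. \tag{5}
$$

Thus $\alpha\ge1/2$.

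## 3 Main Results

For each $n$ and $p$, Lemma A.2 constructs a Lebesgue null set of designs that depends only on $n$, $p$ and $\Omega$. We call $X$ *generic* if it lies outside this set. The vector $y$ is arbitrary throughout. Section 3.1 gives bounds at each finite size, and Sections 3.2 and 3.3 derive exponents from them.

### 3.1 Matrix Products Contained in an Evaluation

Assume $p\ge2$ and $k\ge4$, and set

$$
a=\lfloor p/2\rfloor,\qquad b=\lfloor (k-1)/2\rfloor,\qquad e=\lfloor (k-1)/3\rfloor .
$$

We begin with three bounds that do not involve the storage. The first is the bound of Baur and Strassen in the present model.

**Proposition 3.1.** *Suppose an algorithm with time $T$ evaluates $f_{X,y}$. Then $\operatorname{rank}\langle e,e,e\rangle\le20T$. If $X$ is generic, then also $4T\ge n^2$ and $\operatorname{rank}\langle b,p,b\rangle\le20T$.*

The tensor $\langle b,p,b\rangle$ corresponds to the smaller of the two products in $Z^\top(AZ)$. The next statement recovers the larger one.

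**Proposition 3.2.** *Suppose $X$ is generic and an algorithm with time $T$ and storage $S$ evaluates $f_{X,y}$. Let $m_1,m_2,d$ be positive integers, put $m=m_1m_2$, and assume*

$$
d\max\{m_1,m_2\}\le b,\qquad a^2m\ge2\min\{S,2T\}. \tag{6}
$$

*Then, with $L=\lfloor\log_2(a^2m)\rfloor+1$,*

$$
\langle am_1,\,d,\,am_2\rangle\ \le\ (184\,LT)\odot\big(\langle m,1,1\rangle\oplus\langle1,1,m\rangle\big). \tag{7}
$$

The proof differentiates the computation twice in the covariance and twice in the design. This produces the form $\langle H,UBV^\top\rangle$ as a sum of $O(T)$ structured terms and $S$ uncontrolled terms, one for each stored number. We add $m$ copies of this identity with different values of $B$. The uncontrolled terms then vanish under only $S$ linear conditions on the $a^2m$ entries of the copies of $H$.

### 3.2 Lower Bounds with Limited Storage

In asymptotic statements, $n$ runs through an infinite set. For each $n$ we are given $p$, $X$, $y$ and an algorithm that evaluates $f_{X,y}$. We assume $k=n^{\kappa+o(1)}$ for a fixed $\kappa\in[0,1]$.

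**Theorem 3.3.** *Suppose the designs are generic, $T\le n^{\tau+o(1)}$, and $\min\{S,2T\}\le n^{2+\sigma+o(1)}$ with $\sigma\ge0$. Then*

$$
\tau\ \ge\ \max\Big\{\omega(\kappa-\sigma),\ \ \omega(\kappa)-\frac\sigma2,\ \ \omega(\kappa,1,\kappa)\Big\}. \tag{8}
$$

**Corollary 3.4.** *For generic designs and storage at most $n^{2+o(1)}$, the least achievable time exponent is exactly $\omega(\kappa)$. Formula (2) attains time $n^{\omega(\kappa)+o(1)}$ for every design, with storage at most $n^2$.*

This storage allowance covers the projector $P$, bases of $\operatorname{im}(X)$ and its complement, and any $n^{o(1)}$ dense factorizations of these matrices.

**Remark 3.5.** Replacing $X$ by $XC$, with $C$ nonsingular, changes $f_{X,y}$ by a constant. This costs one stored number and one operation. By Fubini's theorem, almost every $p$-dimensional subspace has a generic basis. The exponent bounds therefore hold for every basis of almost every subspace, including orthonormal bases.

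### 3.3 Lower Bounds with Unlimited Storage

The operations on one path read at most $2T$ stored numbers. Theorem 3.3 therefore remains useful when the storage is unrestricted.

**Theorem 3.6.** *Suppose the designs are generic and $T\le n^{\tau+o(1)}$, with no bound on $S$. Then $\tau\ge\omega(\kappa,1,\kappa)$ and*

$$
\tau-2\ \ge\ \tfrac23\,\big(\omega(\kappa)-2\big). \tag{9}
$$

*If $\kappa>1/2$, then also*

$$
\tau-2\ \ge\ \frac{\omega(\kappa)-2}{8\kappa-3}. \tag{10}
$$

*Consequently, time $n^{2+o(1)}$ is achievable for generic designs if and only if $\kappa\le\alpha$.*

The factor $1/(8\kappa-3)$ tends to $1$ as $\kappa$ decreases to $1/2$. At $\kappa=1$, the bound $\omega(\kappa,1,\kappa)$ equals the upper bound $\omega$.

**Remark 3.7.** The inequality $\alpha\le1/2$ has been announced by Vassilevska Williams, building on an argument of OpenAI, as reported in the introduction of arXiv:2612.07975. We have not checked that result, and none of our theorems uses it. If it holds, Theorem 3.6 places the threshold for nearly quadratic time at $n-p=n^{1/2+o(1)}$.

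## 4 Applications to Gaussian Process Regression

Consider data $y\sim\mathcal N(X\beta,\Sigma)$ with a flat prior on $\beta$. During training, $X$ and $y$ are fixed and $\Sigma$ changes. We consider routines that accept $\Sigma$ as a general dense matrix, as LD1, LD2 and LD3 do.

### 4.1 The Likelihood Function

Integrating out $\beta$ gives the restricted likelihood $\mathcal L$, which satisfies

$$
-2\log\mathcal L(\Sigma)=f_{X,y}(\Sigma)+k\log(2\pi).
$$

Evaluating $\mathcal L$, $\log\mathcal L$ or $f_{X,y}$ thus takes the same time and storage up to additive constants. Theorems 3.3 and 3.6 and Corollary 3.4 apply to all three.

The preprocessing may use the data as well as the design. Moreover, Definition 2.1 asks for correctness only on a set of positive measure. The bounds therefore persist when $\Sigma$ is promised to lie in an arbitrarily small ball around the identity.

### 4.2 The Precision Matrix

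Ameli and Shadden identify $M$ with the Bott–Duffin inverse of the covariance and use it as the precision matrix of this model. To cover its computation, we allow a leaf in Definition 2.1 to return a list of results.

**Proposition 4.1.** *Theorems 3.3 and 3.6 and Corollary 3.4 also hold for algorithms that return all entries of $M$.*

*Proof.* The upper bound follows from the first formula in (2), as in the proof of Corollary 3.4.

For the lower bounds, the argument of Lemma A.1 gives a branch-free program that returns $M(A)$ near a rational SPD matrix $A_0$. The derivative of $M$ at $I$ in a direction $\Delta$ is $-P\Delta P$. For generic $X$, the projector $P$ has no zero column, so this derivative is nonzero for every $\Delta=e_ie_j^\top+e_je_i^\top$. By analyticity, the program must read every entry of $A$ on or above the diagonal. Hence $4T\ge n^2$.

Append $O(n^2)=O(T)$ operations, and no stored numbers, to compute

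$$
g(A)=\tfrac12\langle A-A_0,\,M(A)\rangle .
$$

By (2), $M$ is the gradient of $f_{X,0}$. If $f_j$ is the degree-$j$ Taylor term of $f_{X,0}$ at $A_0$, then Euler's identity gives $g=\sum_j (j/2)f_j$. So $g$ has the same quadratic term as $f_{X,0}$ and $3/2$ times its cubic term.

The tensor bounds in Propositions 3.1 and 3.2 are proved using only the quadratic term and, up to a nonzero factor, the cubic term. They therefore hold with $T$ replaced by $O(T)$, and the exponents are unchanged. ∎

## 5 Complexity Analysis

Table 1 compares the bounds with the three algorithms of Ameli and Shadden when all products and factorizations use fast matrix multiplication. LD1 and LD2 each factor an $n\times n$ matrix.

**Table 1.** Time exponents for one evaluation with a generic design and $n-p=n^{\kappa+o(1)}$.

| Method | Storage | Exponent |
|---|---|---|
| LD1 or LD2 | $O(n^2)$ | $\omega$ |
| LD3 with a stored basis | at most $n^2$ | $\omega(\kappa)$ |
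| Any algorithm | $n^{2+o(1)}$ | at least $\omega(\kappa)$ |
| Any algorithm | unlimited | at least $\max\{2+\frac23(\omega(\kappa)-2),\ \omega(\kappa,1,\kappa)\}$ |

If $X$ has orthonormal columns, storing the basis does not affect the exponent. For almost every such $X$, the first $k$ columns of $I-XX^\top$ form a valid $Z$, and one rectangular product computes them.

The following examples describe savings that remain available outside our hypotheses. They combine standard algorithms with the bounds quoted above.

**Example 5.1 (Structured designs).** Let $n$ be a power of two, and let $X$ consist of $p$ columns of the Walsh–Hadamard matrix. Take the remaining columns as $Z$. Fast transforms give $Z^\top AZ$ in $O(n^2\log n)$ operations, and the rest takes $k^{\omega+o(1)}$. The total is $n^{2+o(1)}$ for all $\kappa\le8/9$.

**Example 5.2 (Simultaneous evaluations).** Let $X$ be arbitrary and $1/2<\kappa\le8/9$. Suppose $N=\lceil n^\nu\rceil$ matrices $A_i$ are given together, with $\nu\ge(2\kappa-1)/(1-\kappa)$. Stacking them turns all the products $A_iZ$ into one product of shape $(nN,n,k)$. By (5), it costs $Nn^{2+o(1)}$. The products $(A_iZ)^\top Z$ can be stacked in the same way, and the remaining work is $Nk^{\omega+o(1)}$. The time per matrix is $n^{2+o(1)}$.

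Whenever $\alpha<\kappa\le8/9$, both examples are polynomially faster per matrix than any single evaluation with a generic design.

Our bounds also do not apply to a fixed low-dimensional family of covariances. For the mixed model $A=sK+tI$ with $K$ fixed, take $Z$ orthonormal and diagonalize $Z^\top KZ$ in advance. Each evaluation then takes $O(k)$ operations, as is well known.

## 6 Conclusion

For almost every design, exact evaluation of the singular Woodbury log-determinant with nearly quadratic storage has the exponent of rectangular matrix multiplication. The same holds for the restricted likelihood and the precision matrix. In this sense, the precomputed form of LD3 cannot be improved.

With unlimited storage, we determined the exponent for $\kappa\le\alpha$ and for $\kappa=1$, and we determined exactly when it equals $2$. For $\alpha<\kappa<1$, a gap of at most $\frac13(\omega(\kappa)-2)$ remains. We do not know whether superquadratic storage gives any polynomial saving there.

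## Appendix A. Proofs

### A.1 Proofs of Section 3.1

A *program* is a finite sequence of operations of $\Omega$ without branching. Its output $g(c,A)$ is analytic on the open set where all its operations are defined. There are countably many programs. We use the entries on and above the diagonal as coordinates for $A$.

**Lemma A.1.** *Suppose an algorithm with time $T$ and storage $S$ evaluates $f_{X,y}$. Then there are a program $g$ with at most $T$ steps, a vector $c$ of length at most $\min\{S,2T\}$, and a rational SPD matrix $A_0$ such that $g(c,\cdot)=f_{X,y}$ near $A_0$. If $P$ has no zero entry, then $4T\ge n^2$.*

*Proof.* The tree has finitely many leaves, so one path gives the correct value on a set of positive measure. Delete its tests and the stored numbers that its operations do not read. This gives $g$ and $c$.

The function $g(c,\cdot)-f_{X,y}$ is analytic on an open set. Its zero set has positive measure in some connected component, so it vanishes on that component. Choose a rational $A_0$ there.

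The gradient of $f_{X,y}$ is $M-Myy^\top M$. At $A=tI$ it equals $P/t-Pyy^\top P/t^2$. If $P$ has no zero entry, no partial derivative of $f_{X,y}$ vanishes identically on the SPD cone. By analyticity, none vanishes identically near $A_0$. The program thus reads all $n(n+1)/2$ coordinates, and $2T\ge n(n+1)/2$. ∎

The stored vector need not depend continuously on the design. The next lemma shows that, for almost every design, the same program admits a smooth choice of stored vector on some open set of designs. We write $D^2$ for the Hessian in $A$.

**Lemma A.2.** *There is a null set $\mathcal E\subset\mathbb R^{n\times p}$ such that every $X\notin\mathcal E$ has full rank, has a projector $P$ with no zero entry, and has the following property. Suppose*

$$
D^2g(c,A_0)=D^2f_{X,y}(A_0) \tag{A.1}
$$

*for some program $g$, vectors $c$ and $y$, and rational SPD matrix $A_0$. Then there are smooth maps $X'\mapsto c(X')$ and $X'\mapsto y(X')$, defined on a nonempty open set of full-rank designs, such that $g$ is defined at $(c(X'),A_0)$ and*

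$$
D^2g(c(X'),A_0)=D^2f_{X',y(X')}(A_0). \tag{A.2}
$$

*Proof.* Fix $g$ and $A_0$. Consider the open set of triples $(X,y,c)$ for which $X$ has full rank and $g$ is defined at $(c,A_0)$. The finitely many equations (A.1) define a real-analytic subset $\mathcal Z$ of this set. Every real-analytic set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2).

Consider the projection $(X,y,c)\mapsto X$ on these submanifolds. If it is a submersion at some point, it has a smooth local section, which gives (A.2). Otherwise, Sard's theorem shows that the projection of $\mathcal Z$ is a null set. Put all the null sets that arise in this way, over the countably many pairs $(g,A_0)$, into $\mathcal E$.

Finally, add the rank-deficient designs and those for which $P$ has a zero entry. Each entry of $P$ is a rational function of $X$. To see that it is not identically zero, take $i\ne j$ and let $\operatorname{im}(X)^\perp$ be spanned by $e_i+e_j$ and $k-1$ coordinate vectors other than $e_i,e_j$. Then $P_{ii}=P_{ij}=1/2$. So the added sets are null as well. ∎

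The open set in Lemma A.2 need not contain $X$. This does not matter, since we use it only to bound the size of $g$.

**Lemma A.3.** *Let $X_0$ have full rank, let $A_0$ be SPD, and let $y(\cdot)$ be smooth near $X_0$. Take variables $W,E\in\mathbb R^{p\times(k-1)}$ and symmetric variables $\hat B$ and $\hat H$ of orders $k-1$ and $p$. There are affine maps $X(W)$ and $A(\hat B,E,\hat H)$, with values $X_0$ and $A_0$ at the origin, for which the following holds. In the Taylor expansion of $f_{X(W),\,y(X(W))}(A)$, the terms of degrees $(0,3,0,0)$, $(1,1,1,0)$ and $(2,1,0,1)$ in $(W,\hat B,E,\hat H)$ are respectively*

$$
\tfrac13\operatorname{tr}(\hat B^3),\qquad
-2\operatorname{tr}(\hat BW^\top E),\qquad
-\operatorname{tr}(\hat BW^\top\hat HW). \tag{A.3}
$$

*Proof.* Choose a basis of $\mathbb R^n$ whose first $k$ vectors span $\operatorname{im}(X_0)^\perp$ and whose first $k-1$ vectors are orthogonal to $y(X_0)$. Gram–Schmidt orthogonalization in the inner product of $A_0$ preserves these two properties. It gives a matrix $G$ with $G^\top A_0G=I$. The first $k$ rows of $G^\top X_0$ are zero, and the last $p$ rows form a nonsingular matrix $C$. With $\bar W=[W,\,0]\in\mathbb R^{p\times k}$, define

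$$
X(W)=G^{-\top}\begin{bmatrix}-\bar W^\top\\ I_p\end{bmatrix}C,\qquad
Z(W)=G\begin{bmatrix}I_k\\ \bar W\end{bmatrix},\qquad
A=A_0+G^{-\top}\begin{bmatrix}\hat B&0&E^\top\\0&0&0\\E&0&\hat H\end{bmatrix}G^{-1}.
$$

Then $X(0)=X_0$ and $Z(W)^\top X(W)=0$. Also $Z^\top AZ=\operatorname{diag}(N,1)$, where

$$
N=I+\hat B+W^\top E+E^\top W+W^\top W+W^\top\hat HW .
$$

Let $q(W)$ be the vector of the first $k-1$ entries of $Z(W)^\top y(X(W))$. It is smooth, and $q(0)=0$. By (2), our function equals

$$
\log\det N+q(W)^\top N^{-1}q(W)+\psi(W)
$$

for a function $\psi$ of $W$ alone.

Every Taylor term of the middle summand has degree at least two in $W$. Those that contain $\hat H$ have degree at least four in $W$. Hence only $\log\det N$ contributes to the three stated degrees. Expanding

$$
\log\det N=\operatorname{tr}(N-I)-\tfrac12\operatorname{tr}\big((N-I)^2\big)+\tfrac13\operatorname{tr}\big((N-I)^3\big)-\cdots
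$$

gives (A.3). ∎

We next describe the mixed derivatives of a program. Extracting tensor decompositions from low-order Taylor terms goes back to Strassen (1973) and Baur and Strassen (1983). Here we also keep track of the derivatives of the stored numbers.

Suppose the inputs of a program with at most $T$ steps are smooth functions of several vector variables. For a set $J$ of these variables and a value $v$ in the program, let $\partial_Jv$ be the multilinear form obtained by differentiating once in each variable of $J$ at the origin. For $|J|\ge2$, let $\mathcal P_J$ be the set of all products

$$
\prod_{I\in\pi}\partial_Iv_I,
$$

where $\pi$ is a partition of $J$ into at least two blocks and the $v_I$ are arguments of one and the same step. A step has at most two arguments. Counting partitions therefore gives

$$
|\mathcal P_J|\le4T,\quad 20T,\quad 92T\qquad\text{for } |J|=2,\ 3,\ 4 .
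$$

For $|J|=2$, each element of $\mathcal P_J$ is a product of two linear forms.

**Lemma A.4.** *For $|J|\ge2$, every $\partial_Jv$ lies in the span of $\mathcal P_J$ and the forms $\partial_Jw$, where $w$ ranges over the inputs.*

*Proof.* Suppose $v=\varphi(v',v'')$. By the chain rule, $\partial_Jv$ is a linear combination of $\partial_Jv'$, $\partial_Jv''$ and the products in $\mathcal P_J$ that belong to this step. The same holds for operations with fewer arguments. The claim follows by induction on the steps. ∎

*Proof of Proposition 3.1.* The bound $4T\ge n^2$ follows from Lemmas A.1 and A.2. Take $g$, $c$ and $A_0$ from Lemma A.1. Block matrices below are padded with zeros to the required size.

*Step (i).* Suppose there are three vector variables, and $\partial_Jw=0$ for every input $w$ whenever $|J|\ge2$. We claim that the mixed third derivative of the output has rank at most $20T$.

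By Lemma A.4, it is a linear combination of at most $8T$ products of three linear forms and of terms $(\partial_Jv)\,\ell$. Here $|J|=2$, and $\ell$ is linear in the remaining variable. Expand each $\partial_Jv$ in $\mathcal P_J$, and collect the terms with the same element of $\mathcal P_J$. Each of the three pairs $J$ leaves at most $4T$ products of three linear forms. This proves the claim.

*Step (ii).* Apply Lemma A.3 with $X_0=X$ and constant $y$. Set $W$, $E$ and $\hat H$ to zero, and put

$$
\hat B=\begin{bmatrix}0&B_1&B_3^\top\\B_1^\top&0&B_2\\B_3&B_2^\top&0\end{bmatrix},\qquad B_1,B_2,B_3\in\mathbb R^{e\times e}.
$$

By (A.3), the mixed derivative of $g(c,A)$ in $B_1,B_2,B_3$ is $2\operatorname{tr}(B_1B_2B_3)$. The inputs are affine in these variables. Step (i) gives $\operatorname{rank}\langle e,e,e\rangle\le20T$.

*Step (iii).* Let $X$ be generic. Take the maps of Lemma A.2, choose $X_0$ in their domain, and apply Lemma A.3. Define

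$$
F(W,\hat B,E,\hat H)=g\big(c(X(W)),\,A(\hat B,E,\hat H)\big). \tag{A.4}
$$

Equation (A.2) holds for all small $W$, so we may differentiate it in $W$. Thus $F$ and the function in Lemma A.3 have the same Taylor terms of total degree two in $(\hat B,E,\hat H)$, whatever their degree in $W$. These include the last two terms in (A.3).

Put $W=[W_1,0]$, $E=[0,E_2]$ and $\hat B=\left[\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right]$, with blocks $W_1,E_2\in\mathbb R^{p\times b}$ and $B\in\mathbb R^{b\times b}$. The mixed derivative of $F$ in $W_1,E_2,B$ is $-2\langle B,W_1^\top E_2\rangle$. The stored numbers depend only on $W_1$, and $A$ is affine in $(E_2,B)$. Step (i) gives $\operatorname{rank}\langle b,p,b\rangle\le20T$. ∎

The next lemma recovers a full matrix product from one whose third argument is confined to a subspace. Repairing an incomplete product with several symmetric copies is a known idea; see Karppa and Kaski (2019) and Duan et al. (2023). We need a version for arbitrary subspaces.

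**Lemma A.5.** *Let $\mathcal W\subseteq\mathbb R^{r\times s}$ have codimension at most $rs/2$, and put $L=\lfloor\log_2(rs)\rfloor+1$. There are orthogonal matrices $Q_l$ and $R_l$ such that $\sum_{l=1}^LQ_l\mathcal WR_l^\top=\mathbb R^{r\times s}$.*

*Proof.* Let $\mathcal K=\mathcal W^\perp$, and write $\Pi$ for orthogonal projectors on $\mathbb R^{r\times s}$. Let $\rho(H)=QHR^\top$, where $Q$ and $R$ are independent uniformly random signed permutation matrices. Averaging $\Pi_{\rho\mathcal K}$ over the signs removes its off-diagonal entries. Averaging over the permutations makes its diagonal entries equal. Hence

$$
\mathbb E\,\Pi_{\rho\mathcal K}=\frac{\dim\mathcal K}{rs}\,I .
$$

For any subspace $\mathcal Y$, we have $\dim(\mathcal Y\cap\rho\mathcal K)\le\operatorname{tr}(\Pi_{\mathcal Y}\Pi_{\rho\mathcal K})$. The right side has expectation at most $\frac12\dim\mathcal Y$. So for some $\rho$, intersecting with $\rho\mathcal K$ at least halves the dimension of $\mathcal Y$.

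Start from the whole space and repeat this $L$ times. We obtain $\bigcap_l\rho_l\mathcal K=\{0\}$. Taking orthogonal complements proves the lemma. ∎

*Proof of Proposition 3.2.* Use the function $F$ in (A.4). Its program has $S'\le\min\{S,2T\}$ stored numbers. Set $E=0$ and

$$
W=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad
\hat H=\begin{bmatrix}0&H\\H^\top&0\end{bmatrix},\qquad
\hat B=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix},
$$

where $U,V\in\mathbb R^{a\times b}$, $H\in\mathbb R^{a\times a}$ and $B\in\mathbb R^{b\times b}$. By (A.3),

$$
\partial_{\{U,V,H,B\}}F=-2\langle H,UBV^\top\rangle .
$$

*Step (i). Decomposing the derivative.* The stored numbers depend only on $(U,V)$, and $A$ is affine in $(H,B)$. So for $|J|\ge2$, the derivative $\partial_J$ of every input is zero, except for the $S'$ forms $\beta_t=\partial_{\{U,V\}}c_t$. By Lemma A.4, $\langle H,UBV^\top\rangle$ is a linear combination of the at most $92T$ products in $\mathcal P_{\{U,V,H,B\}}$.

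Some of these products have the form $(\partial_Iv)\,\ell$ with $|I|=3$ and $\ell$ linear. Expand $\partial_Iv$ in $\mathcal P_I$, and collect the terms with the same element of $\mathcal P_I$. Each of the four sets $I$ leaves at most $20T$ terms. We now have at most $172T$ terms. Each is a product of linear forms and of forms $\partial_Jv$ with $|J|=2$.

Every splitting of the four variables into two pairs contains exactly one of

$$
\{U,H\},\qquad\{V,H\},\qquad\{U,V\}.
$$

Each term can therefore be written as $\beta\gamma$, where $\beta$ is bilinear in one of these three pairs $J$ and $\gamma$ is bilinear in the complementary pair. Moreover, we can take $\beta$ to be either a product of two linear forms or a form $\partial_Jv$.

In the latter case, expand $\beta$ by Lemma A.4 and collect again. These terms are replaced by at most $12T$ terms in which $\beta$ is a product of two linear forms, and by $S'$ terms with $\beta=\beta_t$. We arrive at

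$$
\begin{aligned}
\langle H,UBV^\top\rangle={}&\sum_{r\in I_1}u_r(U)\,h_r(H)\,\gamma_r(V,B)+\sum_{r\in I_2}v_r(V)\,h_r(H)\,\gamma_r(U,B)\\
&+\sum_{r\in I_3}u_r(U)\,v_r(V)\,\gamma_r(H,B)+\sum_{t=1}^{S'}\beta_t(U,V)\,\zeta_t(H,B).
\end{aligned}\tag{A.5}
$$

Here $u_r,v_r,h_r$ are linear, $\gamma_r,\beta_t,\zeta_t$ are bilinear, and $|I_1|+|I_2|+|I_3|\le184T$.

*Step (ii). Adding copies.* By (6), we may restrict to

$$
U=[U_1,\dots,U_{m_1},0],\qquad V=[V_1,\dots,V_{m_2},0],\qquad U_i,V_j\in\mathbb R^{a\times d}.
$$

Let $B_{ij}$ have $I_d$ in block $(i,j)$ and zeros elsewhere, so that $UB_{ij}V^\top=U_iV_j^\top$. Take $m$ independent matrix variables $H_{ij}\in\mathbb R^{a\times a}$. Add the $m$ instances of (A.5) with $(H,B)=(H_{ij},B_{ij})$.

Let $\mathbf U$ and $\mathbf V$ be the vertical stacks of the $U_i$ and of the $V_j$, and let $\mathbf H$ be the block matrix $(H_{ij})$. The left side of the sum is $\langle\mathbf H,\mathbf U\mathbf V^\top\rangle$, which is the tensor $\langle am_1,d,am_2\rangle$.

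On the right, an index $r\in I_1$ contributes

$$
u_r(U)\sum_{i,j}h_r(H_{ij})\,\gamma_r(V,B_{ij}).
$$

Since the $B_{ij}$ are constants, this is a restriction of $\langle1,1,m\rangle$. In the same way, an index in $I_2$ contributes a restriction of $\langle m,1,1\rangle$. An index in $I_3$ contributes a product of three linear forms, which is a restriction of either tensor.

*Step (iii). Removing the stored numbers.* All copies use the same $U$ and $V$. The last sum in (A.5) therefore contributes

$$
\sum_{t=1}^{S'}\beta_t(U,V)\sum_{i,j}\zeta_t(H_{ij},B_{ij}).
$$

This vanishes on the subspace

$$
\mathcal W=\Big\{\mathbf H:\ \sum_{i,j}\zeta_t(H_{ij},B_{ij})=0\ \text{ for } t=1,\dots,S'\Big\}.
$$

By (6), the codimension of $\mathcal W$ is at most $S'\le a^2m/2$. Let $t_{\mathcal W}$ be the tensor $\langle\mathbf H,\mathbf U\mathbf V^\top\rangle$ with $\mathbf H$ confined to $\mathcal W$. We have shown that

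$$
t_{\mathcal W}\le(184T)\odot\big(\langle m,1,1\rangle\oplus\langle1,1,m\rangle\big). \tag{A.6}
$$

*Step (iv). Restoring the full product.* By Lemma A.5, we can write every $\mathbf H$ as $\sum_{l=1}^LQ_l\mathbf H_lR_l^\top$, with each $\mathbf H_l\in\mathcal W$ depending linearly on $\mathbf H$. Then

$$
\langle\mathbf H,\mathbf U\mathbf V^\top\rangle=\sum_{l=1}^L\big\langle\mathbf H_l,\ (Q_l^\top\mathbf U)(R_l^\top\mathbf V)^\top\big\rangle .
$$

Thus $\langle am_1,d,am_2\rangle\le L\odot t_{\mathcal W}$. Together with (A.6), this gives (7). ∎

### A.2 Proofs of Section 3.2

*Proof of Theorem 3.3.* Lemmas A.1 and A.2 give $\tau\ge2$, which settles the case $\kappa=0$.

If $\kappa=1$, then $e=n^{1+o(1)}$. The proof of the first bound in Proposition 3.1 is valid for every $p\ge1$. That bound and (4) give $\tau\ge\omega$, which is at least each term in (8).

Now assume $0<\kappa<1$. Then $a=n^{1+o(1)}$, $p=n^{1+o(1)}$ and $b=n^{\kappa+o(1)}$. The last bound in Proposition 3.1 and (4) give $\tau\ge\omega(\kappa,1,\kappa)$.

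*Step (i).* Choose $\sigma_1\ge\sigma_2\ge0$ with $\sigma_1<\kappa$ and $\sigma_1+\sigma_2>\sigma$. Put $m_i=\lceil n^{\sigma_i}\rceil$ and $d=\lfloor b/m_1\rfloor$. Condition (6) holds for large $n$, and $L=O(\log n)$. Apply to (7) a spectral point with $\theta_1\ge\theta_3$. This gives

$$
(am_1)^{\theta_1}d^{\theta_2}(am_2)^{\theta_3}\le368\,LT\,m^{\theta_1}.
$$

Take logarithms to base $n$ and let $n\to\infty$. We obtain

$$
\tau\ \ge\ \theta_1+\theta_3+(\kappa-\sigma_1)\theta_2-\sigma_2(\theta_1-\theta_3). \tag{A.7}
$$

*Step (ii).* If $\sigma\ge\kappa$, then $\omega(\kappa-\sigma)=2\le\tau$. Otherwise, take $\sigma_2=0$ and let $\sigma_1$ decrease to $\sigma$ in (A.7). This gives $\tau\ge\theta_1+(\kappa-\sigma)\theta_2+\theta_3$. Since $\Theta$ is invariant under permutations, the maximum of the right side is attained with $\theta_1\ge\theta_3$. By (4), $\tau\ge\omega(\kappa-\sigma)$.

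*Step (iii).* If $\sigma\ge2\kappa$, then $\omega(\kappa)-\sigma/2\le2\le\tau$. Otherwise, choose $\theta\in\Theta$ that maximizes $\theta_1+\kappa\theta_2+\theta_3$. Since $\kappa<1$, we may permute its coordinates so that $\theta_1\ge\theta_3\ge\theta_2$ without decreasing this value. Let $\sigma_1=\sigma_2$ decrease to $\sigma/2$ in (A.7). Then

$$
\tau\ \ge\ \omega(\kappa)-\frac\sigma2\,(\theta_1+\theta_2-\theta_3)\ \ge\ \omega(\kappa)-\frac\sigma2,
$$

because $\theta_2\le\theta_3$ and $\theta_1\le1$. ∎

*Proof of Corollary 3.4.* The lower bound is Theorem 3.3 with $\sigma=0$.

For the upper bound, store $Z$, the vector $Z^\top y$, and the additive constant in (2). These are $(n+1)k+1\le n^2$ numbers. The products $AZ$ and $Z^\top(AZ)$ have exponents $\omega(1,1,\kappa)$ and $\omega(\kappa,1,\kappa)$.

Recursive block elimination computes the determinant and inverse of $Z^\top AZ$ with exponent $\kappa\omega$ (Strassen, 1969). No pivoting is needed, because this matrix is SPD. By symmetry and monotonicity, all three exponents are at most $\omega(\kappa)$. ∎

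### A.3 Proofs of Section 3.3

*Proof of Theorem 3.6.* By Lemmas A.1 and A.2, $\tau\ge2$. Since $\min\{S,2T\}\le n^{\tau+o(1)}$, Theorem 3.3 applies with $\sigma=\tau-2$. Its third term gives $\tau\ge\omega(\kappa,1,\kappa)$. Its second term gives $2+\sigma\ge\omega(\kappa)-\sigma/2$, which is (9).

For (10), put $h=\kappa-\frac12>0$. By (5), $\omega(\kappa+h)-2\le8h^2$. Convexity and $\omega(\kappa)\ge2$ give

$$
\omega(\kappa)-\omega(\kappa-\sigma)\ \le\ \sigma\,\frac{\omega(\kappa+h)-\omega(\kappa)}{h}\ \le\ 8h\sigma .
$$

The first term of (8) now yields $2+\sigma\ge\omega(\kappa)-8h\sigma$. Since $1+8h=8\kappa-3$, this is (10).

Finally, if $\kappa>\alpha$, then $\omega(\kappa)>2$, and (9) forces $\tau>2$. If $\kappa\le\alpha$, then Corollary 3.4 gives time $n^{2+o(1)}$. ∎
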